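# Optimal Randomized Subspace Descent on Fixed-Rank Matrix Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a randomized subspace method for the manifolds of rank-$r$ matrices and rank-$r$ positive semidefinite matrices. For a geodesically $L$-smooth objective with initial gap $\Delta$, it finds an $\epsilon$-stationary point in $O(rL\Delta/\epsilon^2)$ iterations. The previous bound, in the same geometry and at the same order of cost per iteration, was $O(r^2L\Delta/\epsilon^2)$. Each iteration follows an exact geodesic, multiplies the Euclidean gradient by at most six vectors, and diagonalizes only $2\times2$ matrices. We prove a matching high-dimensional lower bound for all randomized algorithms using such products. For objectives that are smooth in the nuclear norm, importance sampling removes the explicit dependence on the rank.

## 1 Introduction

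This paper determines how many gradient–vector products are needed to find an approximate stationary point of

$$f^*:=\inf_{X\in M}f(X),\tag{1}$$

where $M$ is either the manifold $\mathbb R_r^{m\times n}$ of rank-$r$ matrices or the manifold $\mathbb S_+^{n,r}$ of rank-$r$ positive semidefinite (PSD) matrices. Throughout, $\Delta\ge f(X_0)-f^*$, where $X_0$ is the initial point.

A coordinate method is useful when its iteration count grows no faster than its iteration cost shrinks. Riemannian gradient descent (RGD) needs $O(L\Delta/\epsilon^2)$ iterations (Boumal et al., 2019), each with order $r$ gradient–vector products. A method using $O(1)$ products per iteration should therefore lose at most a factor $r$.

Coordinate descent was developed for the orthogonal group by Shalit & Chechik (2014) and generalized to Tangent Subspace Descent (TSD) by Gutman & Ho-Nguyen (2023). Our starting point is *Randomized Subspace Methods for Optimization on Fixed-Rank Matrix Manifolds*, cited below as RSM. It splits the horizontal space into order $r^2$ orthogonal subspaces with cheap exact geodesics. Its Theorems 3.3, 4.5 and 5.5 give $O(r^2L\Delta/\epsilon^2)$ iterations, each costing $O(mn)$ given the Euclidean gradient. Han et al. (2024) treat the PSD manifold in another geometry with $nr$ scalar coordinates, and their iteration bound is proportional to $nr$. Olikier et al. (2023) update whole factors, at order $r$ products per iteration, and measure stationarity in the embedded metric. On the full-rank positive definite manifold, Darmwal & Rajawat (2026) obtain a quadratic-to-linear improvement analogous to ours, using logarithmically many power iterations per step and a spectral gap assumption.

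We replace $r^2$ by $r$, with no logarithm or gap assumption (Theorem 3.2), and show that this order is optimal (Theorem 5.1). The upper bound involves only the average of $r$ subspace smoothness constants. This yields a bound with no explicit rank dependence (Theorem 3.3), and a guarantee better than that of RGD by a factor $r$ on a trace regression problem (Section 6).

Two technical ideas are responsible. First (*splitting the Euclidean gradient*), we cut that gradient into $r$ pieces of rank at most two, each of which generates a closed-form horizontal geodesic. Second (*approximate diagonalization*), we give up the spectral decomposition maintained in RSM, which these geodesics would destroy. A coarse relative diagonalization suffices, whatever the condition number, and the decrease of $f$ pays for maintaining it.

Section 2 recalls the geometry, and Section 3 states the method and its guarantees. Section 4 constructs its ingredients, Section 5 gives the lower bound, and Section 6 compares costs. Proofs are in the appendices.

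## 2 Preliminaries: Quotient Geometry

We use the geometry of RSM; see also Bonnabel & Sepulchre (2009), Mishra et al. (2014) and Nguyen (2020). The total space is $\mathrm{St}(m,r)\times\mathbb S^r_{++}\times\mathrm{St}(n,r)$, and $x=(U,P,V)$ represents $X=\pi(x)=UPV^\top$. For $O\in O(r)$, the point $x\cdot O=(UO,O^\top PO,VO)$ represents the same matrix.

We treat both manifolds together. In the PSD case, $m=n$ and $V=U$, the third component is dropped, and the matrices $G$ and $H$ below are symmetric. Put $\chi=2$ in that case and $\chi=1$ otherwise.

The Stiefel factors carry the canonical metric (Edelman et al., 1998). A tangent vector at $U$ is $\Omega U$ for a unique skew-symmetric $\Omega$ with $(U^\perp)^\top\Omega U^\perp=0$. Its squared norm is $\frac12\|\Omega\|_F^2$, and its geodesic is $e^{t\Omega}U$. On $\mathbb S^r_{++}$, a tangent vector $D$ has squared norm $\operatorname{Tr}((DP^{-1})^2)$ and geodesic $e^{tDP^{-1}}P$.

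The manifold $M$ carries the quotient of the product metric (RSM, Lemmas 4.1 and 5.1). Its geodesics are the images of geodesics with initial velocity in the horizontal space $\mathcal H_x=\ker(d\pi_x)^\perp$. For $\tilde f=f\circ\pi$, we have $\|\nabla\tilde f(x)\|=\|\nabla f(X)\|$.

We assume that $f$ extends differentiably to a neighborhood of $M$, with Euclidean gradient $G=G(X)$, symmetrized in the PSD case. A *gradient product* is a vector $Gv$ or $G^\top u$. Arithmetic is exact, and scalar elementary functions have unit cost. We write $\operatorname{sym}A=(A+A^\top)/2$, and $\|\cdot\|_*$ for the nuclear norm.

Let $Z_x(H)$ be the Riemannian gradient of $\langle H,\pi(\cdot)\rangle$ at $x$. The linear map $Z_x$ is the adjoint of $d\pi_x$, so its range is $\mathcal H_x$ and $\nabla\tilde f(x)=Z_x(G)$.

**Lemma 2.1** (Horizontal Geodesics). *Let $\xi=Z_x(H)$ and*

$$\Omega_1=\chi(HX^\top-XH^\top),\quad \Omega_2=\chi(H^\top X-X^\top H),\quad K=P\operatorname{sym}(U^\top HV).$$

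*Then $\xi=(\Omega_1U,KP,\Omega_2V)$ and*

$$\operatorname{Exp}_x(t\xi)=(e^{t\Omega_1}U,\ e^{tK}P,\ e^{t\Omega_2}V).\tag{2}$$

*With $\nu(H)^2=\|HX^\top\|_F^2+\|X^\top H\|_F^2$, we have*

$$\tfrac12\nu(H)^2\le\|\xi\|^2\le2\nu(H)^2,\qquad \|\Omega_1\|_{\rm op},\ \|\Omega_2\|_{\rm op},\ \|K\|_F\le\|\xi\|.\tag{3}$$

## 3 Tangent Subspace Descent via Nearly Orthogonal Subspaces

The method has three ingredients, all constructed in Section 4:

- a procedure $\operatorname{Align}$, which replaces $x$ by an *aligned* representative of the same matrix;
- a decomposition $\mathcal H_x=S_1(x)\oplus\dots\oplus S_r(x)$ at aligned points;
- cheap formulas for the components $z_k\in S_k(x)$ of $\nabla\tilde f(x)$ and for their geodesics.

Write $\hat z_k=z_k/\|z_k\|$, with $\hat z_k=0$ if $z_k=0$. Put $\theta_k=\langle\nabla\tilde f(x),\hat z_k\rangle$ and $\lambda_k=\|Pe_k\|$.

**Assumption 3.1** (Average Subspace Smoothness). There is $L>0$ such that, at each aligned $x$ with $\tilde f(x)\le\tilde f(x_0)$, we are given $L_1,\dots,L_r\ge0$ with $\frac1r\sum_kL_k\le L$ and

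$$\tilde f(\operatorname{Exp}_x\xi)\le\tilde f(x)+\langle\nabla\tilde f(x),\xi\rangle+\tfrac{L_k}2\|\xi\|^2\qquad(\xi\in S_k(x),\ \|\xi\|\le1).$$

We call $f$ *geodesically $L$-smooth* if this inequality holds with constant $L$ for all $x$ and all $\xi\in\mathcal H_x$. In that case we may take every $L_k=L$.

---

**Algorithm 1** Randomized TSD with $r$ subspaces

**Input:** $x_0$ given by an ordered compact SVD of $X_0$.

**for** $t=0,1,2,\dots$ **do**

1. At $x_t$, set $w_k=L_k+2L-\frac1r\sum_jL_j$. Draw $k$ with probability $p_k=w_k/(2rL)$.
2. Compute $\hat z_k$, $\theta_k$ and $\tau_k=\operatorname{sign}(\theta_k)\min\{|\theta_k|/w_k,1\}$.
3. Set $x_{t+1}=\operatorname{Align}(\operatorname{Exp}_{x_t}(-\tau_k\hat z_k))$.

---

Sampling according to smoothness constants follows Nesterov (2012). We write $X_t=\pi(x_t)$.

**Theorem 3.2** (Complexity Linear in the Rank). *Under Assumption 3.1, Algorithm 1 never increases $f$, and for every $T\ge1$,*

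$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(X_t)\|\le\sqrt{\frac{48rL\Delta}T}+\frac{48r\Delta}T.\tag{4}$$

*Each iteration uses at most six gradient products, or three in the PSD case. The storage is $O((m+n)r)$, and no matrix larger than $2\times2$ is diagonalized. If $T\ge48r\Delta/L$, then (4) is at most $14\sqrt{rL\Delta/T}$, and the expected number of further operations is $O((m+n)rT)$.*

Thus, for $\epsilon\le L$, accuracy $\epsilon$ requires $\lceil196\,rL\Delta/\epsilon^2\rceil$ iterations. Given $G$, their expected average cost is $O(mn)$, as in RSM.

Global geodesic smoothness fails for typical least squares losses, which grow exponentially along some geodesics. The next result needs only Euclidean hypotheses. Garber (2025) exploits nuclear-norm smoothness with low-rank updates in the convex setting.

**Theorem 3.3** (No Explicit Rank Dependence). *Let $\beta,\gamma\ge0$ and $B>0$. Suppose that for all $X,Y\in M$ with $f(X)\le f(X_0)$,*

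$$f(Y)\le f(X)+\langle G(X),Y-X\rangle+\tfrac\beta2\|Y-X\|_*^2,$$

$$\|G(X)\|_{\rm op}\le\gamma,\qquad\beta\|X\|_F^2+\gamma\|X\|_*\le B.$$

*Then, for an absolute constant $c_0$, Assumption 3.1 holds with $L_k=c_0(\beta\lambda_k^2+\gamma\lambda_k)$ and $L=2c_0B/r$. With these choices, for every $T\ge1$,*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(X_t)\|^2\le\frac{96c_0B\Delta}T.$$

## 4 Quotient Geometry at Aligned Representatives

Let $\Lambda=\operatorname{Diag}(\lambda_1,\dots,\lambda_r)$ and $N=P\Lambda^{-1}$, so that $N$ has unit columns. We call $x$ *aligned* if

$$\lambda_1\ge\dots\ge\lambda_r,\qquad\|N^\top N-I\|_F\le\tfrac12.$$

### 4.1 Horizontal Subspace Decomposition

Define the invertible matrices

$$\mathbf U=[\,UP^{-1}\Lambda\ \ U^\perp],\qquad\mathbf V=[\,VP^{-1}\Lambda\ \ V^\perp],$$

with $\mathbf V=\mathbf U$ in the PSD case, and write $H=\mathbf U\hat H\mathbf V^\top$. The complements $U^\perp,V^\perp$ are never computed. Set

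$$\mathcal K_k=\{H:\hat H_{ij}=0\text{ unless }\min(i,j)=k\},\qquad S_k(x)=Z_x(\mathcal K_k).$$

Let $G_k\in\mathcal K_k$ be obtained by keeping the entries of $\hat G$ with $\min(i,j)=k$.

**Proposition 4.1** (Horizontal Decomposition). *At an aligned point, $\mathcal H_x=\bigoplus_{k=1}^rS_k(x)$ and $z_k=Z_x(G_k)$. For all $\xi_k\in S_k(x)$,*

$$\frac1{12}\sum_k\|\xi_k\|^2\le\Big\|\sum_k\xi_k\Big\|^2\le12\sum_k\|\xi_k\|^2.\tag{5}$$

*Moreover, $\sum_k\theta_k^2\ge\|\nabla\tilde f(x)\|^2/12$.*

In particular, choosing uniformly among the lines $\operatorname{Span}(z_k)$ satisfies the randomized norm condition of RSM (Assumption 3.2 there) with constant $(12r)^{-1/2}$, in place of order $1/r$.

### 4.2 Efficient Update Formulas: Exponential Maps & Alignment

We store $U,V,P,P^{-1}$ and $P^2$.

**Theorem 4.2** (Exponential Map Complexity). *For each $k$, we can compute $\hat z_k$ and $\theta_k$ with six gradient products (three in the PSD case) and $O((m+n)r)$ operations. For any $\tau$, the stored matrices at $\operatorname{Exp}_x(\tau\hat z_k)$ then cost $O((m+n)r)$ operations, including one eigendecomposition of order at most two.*

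The procedure $\operatorname{Align}$ is a one-sided Jacobi method, stopped early. Let $c_{ij}$ denote the entries of $N^\top N$. While $\|N^\top N-I\|_F>\frac12$:

1. Choose $i$ maximizing $\sum_{j\ne i}c_{ij}^2$, and then $j\ne i$ maximizing $c_{ij}^2$.
2. Replace $x$ by $x\cdot O$, where the plane rotation $O$ diagonalizes the $\{i,j\}$ principal block of $P^2$.

Finally, sort the $\lambda_k$ by a permutation $O$.

We measure progress by $\Phi(x)=-\log\det(N^\top N)$, which is nonnegative by Hadamard's inequality. This determinant is classical in the analysis of Jacobi's method (Demmel & Veselić, 1992), and interleaving rotations with updates goes back to Moonen et al. (1992). What we need in addition is a bound on the growth of $\Phi$ along horizontal geodesics.

**Lemma 4.3** (Cost of Alignment).

1. *Each rotation costs $O(m+n)$ and decreases $\Phi$ by at least $1/(4r^2)$. The rest of $\operatorname{Align}$ costs $O((m+n)r)$.*
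2. *If $x$ is aligned and $\xi\in\mathcal H_x$ is random with $\|\xi\|\le1$, then*
$$\mathbb E\,\Phi(\operatorname{Exp}_x\xi)\le\Phi(x)+\|\mathbb E\xi\|+9\,\mathbb E\|\xi\|^2.$$

## 5 A Matching Lower Bound

A *query* selects any $X\in M$ and returns $f(X)$ together with one chosen gradient product at $X$. Queries may be adaptive, and computation between them is free.

**Theorem 5.1** (Optimality). *There is an absolute constant $c>0$ with the following property. Let $r\ge1$, $0<\Delta\le L$ and $0<\epsilon\le\sqrt{cL\Delta}$. Let $M$ be either manifold, with $m$ sufficiently large, and let $X_0=\operatorname{Diag}(I_r,0)$. For every randomized algorithm making at most $c\,rL\Delta/\epsilon^2$ queries, there is a geodesically $L$-smooth $f$ with $f(X_0)-f^*\le\Delta$ for which the output $X$ satisfies*

$$\Pr\big[f(X)\le f(X_0)\text{ and }\|\nabla f(X)\|\le\epsilon\big]\le\tfrac14.$$

By Theorem 3.2 and Markov's inequality, a uniformly chosen iterate of Algorithm 1 meets both conditions with probability at least $\frac12$ after $O(rL\Delta/\epsilon^2)$ queries. The query complexity in this regime is therefore $\Theta(rL\Delta/\epsilon^2)$.

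## 6 Complexity of Operations

For geodesically $L$-smooth objectives and $\epsilon\le L$, the guarantees compare as follows.

| Method | Iterations | Gradient products per iteration |
|---|---|---|
| RGD | $O(L\Delta/\epsilon^2)$ | $O(r)$ |
| RSM | $O(r^2L\Delta/\epsilon^2)$ | $O(1)$ |
| Algorithm 1 | $O(rL\Delta/\epsilon^2)$ | at most 6 |

Two qualifications apply. Each subspace method needs smoothness only along its own subspaces, and the smaller subspaces of RSM can have smaller constants on particular objectives. Also, our exponential map alone costs $O((m+n)r)$, against $O(m+n)$ in RSM. Both are within the cost of one dense gradient product.

To see a gain over RGD, consider the population version of RSM's trace regression problem on $\mathbb S_+^{n,r}$. With $E=X-X_*$ and a standard Gaussian vector $a$, the loss is, up to an additive constant,

$$f(X)=\tfrac12\mathbb E(a^\top Ea)^2=\|E\|_F^2+\tfrac12(\operatorname{Tr}E)^2.$$

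**Proposition 6.1** (Trace Regression). *If $X_*$ is a rank-$r$ orthogonal projector and $f(X_0)\le\frac16$, then Theorem 3.3 applies with $\beta=3$, $\gamma=1$ and $B=9r$. Moreover, $\mathbb Ef(X_T)\le(1-c_1/r)^Tf(X_0)$ for an absolute constant $c_1>0$.*

Hence $O(r\log(1/\epsilon))$ gradient products give expected loss $\epsilon$. Along the unit-speed geodesic $e^{t/\sqrt r}X_*$, the second derivative at $t=0$ is $r+2$. The corresponding standard bound for RGD is therefore of order $r^2\log(1/\epsilon)$ products, as is the bound from localizing the analysis of RSM.

## A Supplement to Section 2

*Proof of Lemma 2.1.* Let $h=U^\top HV$. The Euclidean gradient in $U$ is $F=\chi HVP$, so the canonical gradient is $(FU^\top-UF^\top)U=\Omega_1U$. The same argument applies to $V$. The gradient in $P$ is $P(\operatorname{sym}h)P=KP$. Since $(U^\perp)^\top\Omega_1U^\perp=0$, and likewise for $\Omega_2$, formula (2) follows.

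The norms in (3) do not depend on the representative, so assume $P=\operatorname{Diag}(d_1,\dots,d_r)$. Split $h=s+\alpha$ into symmetric and skew-symmetric parts, and put $b=\|(U^\perp)^\top HVP\|_F^2+\|PU^\top HV^\perp\|_F^2$. The entries of $U^\top\Omega_1U$ and $V^\top\Omega_2V$ are $\chi[(d_j-d_i)s_{ij}\pm(d_i+d_j)\alpha_{ij}]$. As $\alpha=0$ in the PSD case, on both manifolds we get

$$\|\xi\|^2=\chi b+\sum_{i,j}\Big[\big(\chi(d_i-d_j)^2+d_id_j\big)s_{ij}^2+(d_i+d_j)^2\alpha_{ij}^2\Big],$$

$$\nu(H)^2=b+\sum_{i,j}(d_i^2+d_j^2)(s_{ij}^2+\alpha_{ij}^2).$$

Corresponding coefficients have ratios in $[\frac12,2]$. Finally, skew-symmetry gives $\|\Omega_i\|_{\rm op}\le\|\Omega_i\|_F/\sqrt2\le\|\xi\|$, and

$$\|K\|_F\le\tfrac12(\|Ph\|_F+\|hP\|_F)\le\nu(H)/\sqrt2\le\|\xi\|.\qquad\square$$

Differentiating $\pi$ along (2) gives a formula used twice below:

$$d\pi_x(\xi)=\chi(HX^\top X+XX^\top H-2XH^\top X)+\tfrac12(XH^\top X+UPhPV^\top).\tag{6}$$

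## B Supplement to Section 3

This appendix uses the results of Section 4, which are proved independently in Appendix C.

*Proof of Theorem 3.2.* Condition on $x_t$. Let $g_t=\|\nabla f(X_t)\|$, and let $\delta_t$ be the conditional expected decrease of $f$. We have $w_k\ge L_k+L$ and $\sum_kw_k=2rL$. By Assumption 3.1, choosing $k$ decreases $f$ by at least

$$\theta_k\tau_k-\tfrac12w_k\tau_k^2\ge\tfrac12\theta_k\tau_k\ge\tfrac12w_k\tau_k^2.\tag{7}$$

Thus the iterates stay in the initial sublevel set, and $\sum_t\mathbb E\delta_t\le\Delta$. Using $|\theta_k|\le g_t$, $w_k\ge L$ and Proposition 4.1,

$$\delta_t\ge\frac1{4rL}\sum_k\min\{\theta_k^2,w_k|\theta_k|\}\ge\frac{\psi_t}{48rL},\qquad\psi_t:=\min\{g_t^2,Lg_t\}.\tag{8}$$

Since $g_t\le\sqrt{\psi_t}+\psi_t/L$, summation and Jensen's inequality give (4). If $T\ge48r\Delta/L$, its second term is at most its first, and $2\sqrt{48}<14$.

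By Theorem 4.2 and Lemma 4.3, it remains to count rotations. For the random step $\xi=-\tau_k\hat z_k$, inequalities (5) and (7) give, conditionally on $x_t$,

$$\|\mathbb E\xi\|^2\le12\sum_kp_k^2\tau_k^2=\frac6{rL}\sum_kp_kw_k\tau_k^2\le\frac{12\delta_t}{rL},\qquad\mathbb E\|\xi\|^2\le\frac{2\delta_t}L.$$

Now $\Phi(x_0)=0$ and $\Phi\ge0$. By Lemma 4.3 and Cauchy–Schwarz, the expected number of rotations in $T$ iterations is at most

$$4r^2\left(\sqrt{\frac{12T\Delta}{rL}}+\frac{18\Delta}L\right).$$

When $\Delta/L\le T/(48r)$, this is at most $\frac72rT$. Each rotation costs $O(m+n)$. $\square$

*Proof of Theorem 3.3.* Let $x$ be aligned, and let $\xi=Z_x(H)$ with $H\in\mathcal K_k$ and $\|\xi\|=1$. Inequality (10) in Appendix C gives $\lambda_k^2\|\hat H\|_F^2\le3$. Since $\hat H$ has rank at most two, $\|\hat H\|_*\le\sqrt6/\lambda_k$.

Let $\mathbf U',\mathbf V'$ be $\mathbf U,\mathbf V$ with their first $k-1$ columns set to zero, so that $H=\mathbf U'\hat H\mathbf V'^\top$. We have $PU^\top\mathbf U=[\Lambda\ \ 0]$ and $P^2U^\top\mathbf U=[N\Lambda^2\ \ 0]$. Alignment therefore gives

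$$\|\mathbf U'\|_{\rm op}\le\sqrt2,\qquad\|PU^\top\mathbf U'\|_{\rm op}\le\lambda_k,\qquad\|P^2U^\top\mathbf U'\|_{\rm op}\le\sqrt{3/2}\,\lambda_k^2,$$

and likewise for $\mathbf V'$. It follows that

$$\|HX^\top X\|_*,\ \|XX^\top H\|_*\le\sqrt{18}\,\lambda_k,\qquad\|XH^\top X\|_*=\|PhP\|_*\le\sqrt6\,\lambda_k.$$

Hence $\Omega_1X$, $X\Omega_2$ and $KP$ each have nuclear norm at most $14\lambda_k$.

Expand $X(t)=e^{t\Omega_1}Ue^{tK}PV^\top e^{-t\Omega_2}$ in powers of $t$. Each product $\Omega_1^iUK^jPV^\top\Omega_2^l$ with $i+j+l\ge1$ contains one of those three matrices as a factor. Its other factors have operator norm at most one, by (3). For $0\le t\le1$, we obtain

$$\|X(t)-X\|_*\le14\lambda_k(e^{3t}-1)\le270\lambda_kt,$$

$$\|X(t)-X-t\dot X(0)\|_*\le14\lambda_k(e^{3t}-1-3t)\le270\lambda_kt^2.$$

The hypotheses now give the inequality in Assumption 3.1, with $c_0=270^2$. Moreover, $\sum_k\lambda_k^2=\|X\|_F^2$ and $\sum_k\lambda_k=\|N^{-1}P\|_*\le\sqrt2\|X\|_*$. Thus $\sum_kL_k\le2c_0B$.

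Finally, $\|\dot X(0)\|_*\le42\lambda_k$ implies $|\theta_k|\le42\gamma\lambda_k\le w_k$. The first inequality in (8) and Proposition 4.1 therefore give

$$\delta_t\ge\frac{g_t^2}{48rL}=\frac{g_t^2}{96c_0B}.\tag{9}$$

Summing over $t$ completes the proof. $\square$

## C Supplement to Section 4

*Proof of Proposition 4.1.* Set $\lambda_i=0$ for $i>r$, and define $[H]^2=\sum_{i,j}(\lambda_i^2+\lambda_j^2)\hat H_{ij}^2$. We have $X\mathbf V=[U\Lambda\ \ 0]$ and $X^\top\mathbf U=[V\Lambda\ \ 0]$. Both $\mathbf U^\top\mathbf U$ and $\mathbf V^\top\mathbf V$ have the form $\operatorname{Diag}((N^\top N)^{-1},I)$, with spectrum in $[\frac23,2]$. Hence $\frac23[H]^2\le\nu(H)^2\le2[H]^2$, and (3) gives

$$\tfrac13[H]^2\le\|Z_x(H)\|^2\le4[H]^2.\tag{10}$$

The spaces $\mathcal K_k$ use disjoint sets of entries of $\hat H$, so (5) follows. The remaining entries, with $i,j>r$, are annihilated by $Z_x$. This proves the direct sum decomposition and $z_k=Z_x(G_k)$.

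With $g=\|\nabla\tilde f(x)\|$, Cauchy–Schwarz and (5) give

$$g^2=\sum_k\theta_k\|z_k\|\le\Big(\sum_k\theta_k^2\Big)^{1/2}\sqrt{12}\,g.\qquad\square$$

*Proof of Theorem 4.2.* For $j\in\{-1,0,1\}$, put $u_j=UP^je_k$ and $v_j=VP^je_k$. We request the six products $Gv_j$ and $G^\top u_j$, which coincide in pairs in the PSD case.

*Direction.* Let $E_k$ project onto the first $k$ coordinates of $\mathbb R^r$. Since $\mathbf U^{-1}=[UN\ \ U^\perp]^\top$, and likewise for $\mathbf V$, we have $G_k=av_{-1}^\top+u_{-1}b^\top$ with

$$a=(I-UP^{-1}E_{k-1}PU^\top)Gv_1,\qquad b=(I-VP^{-1}E_kPV^\top)G^\top u_1.$$

Apply Lemma 2.1 with $H=G_k$. Each $\Omega_i$ is a sum of two matrices of the form $yy'^\top-y'y^\top$. Also,

$$\operatorname{sym}h=\operatorname{sym}\big((U^\top a+V^\top b)(P^{-1}e_k)^\top\big)$$

has rank at most two. These factored forms give $z_k$ and $\|z_k\|$ in $O((m+n)r)$ operations.

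*Slope.* We have $\theta_k\|z_k\|=\langle G,d\pi_x(z_k)\rangle$. For $j\in\{-1,0\}$, $Xv_j=u_{j+1}$ and $X^\top u_j=v_{j+1}$. Thus every matrix in (6) has the form $a'v_j^\top+u_lb'^\top$ with $j,l\in\{-1,0,1\}$, where $a'$ and $b'$ cost $O((m+n)r)$. The six products therefore determine $\theta_k$.

*Stiefel factors.* Gram–Schmidt on four vectors gives $\Omega_i=Q\omega Q^\top$, with $\omega$ skew-symmetric of order at most four. Then $e^{t\Omega_i}=I+Q(e^{t\omega}-I)Q^\top$. Pad $\omega$ to order four and split it into its self-dual and anti-self-dual parts $\omega_\pm$. These commute and satisfy $\omega_\pm^2=-\alpha_\pm^2I$, where $\alpha_\pm=\|\omega_\pm\|_F/2$. Hence

$$e^{t\omega}=\prod_\pm\Big(\cos(t\alpha_\pm)I+\frac{\sin(t\alpha_\pm)}{\alpha_\pm}\omega_\pm\Big),$$

where a factor with $\alpha_\pm=0$ is $I$.

*Positive definite factor.* Gram–Schmidt gives $\operatorname{sym}h=Q\Sigma Q^\top$, with $\Sigma$ symmetric of order at most two. For $\varphi(s)=(e^s-1)/s$,

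$$e^{tK}=I+tPQ\Sigma\,\varphi(tQ^\top PQ\Sigma)\,Q^\top.$$

The matrix $Q^\top PQ\Sigma$ is a positive definite matrix times a symmetric one, so it is diagonalizable over $\mathbb R$. The new stored matrices are $e^{tK}P$, $P^{-1}e^{-tK}$ and $e^{tK}P^2e^{tK^\top}$. All these updates have bounded rank, which gives the stated cost. $\square$

*Proof of Lemma 4.3.* Note that $\Phi=\sum_k\log(P^2)_{kk}-2\log\det P$.

1. The selected pair has $c_{ij}^2>1/(4r^2)$. The rotation replaces the product $\lambda_i^2\lambda_j^2$ by the block determinant $\lambda_i^2\lambda_j^2(1-c_{ij}^2)$. It preserves $\det P$ and the other $\lambda_k$, so $\Phi$ decreases by at least $c_{ij}^2$.

   Only two columns of $U,V$ change, along with two rows and columns of $P,P^{-1},P^2$ and $N^\top N$. The row sums used for pivoting can thus be updated in $O(r)$ operations. Initializing them and applying the final permutation, which preserves $\Phi$, costs $O((m+n)r)$.

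2. Let $K$ correspond to $\xi$ as in Lemma 2.1, and put $R=e^K-I-K$. Since $\|K^j\|_*\le\|\xi\|^j$ for $j\ge2$, we have $\|R\|_*\le\|\xi\|^2$. Using $\log y\le y-1$ and $\|N\|_{\rm op}^2\le\frac32$,
$$\begin{aligned}\Phi(\operatorname{Exp}_x\xi)-\Phi(x)&\le\|e^KN\|_F^2-r-2\operatorname{Tr}K\\&=2\langle K,NN^\top-I\rangle+2\langle R,NN^\top\rangle+\|(K+R)N\|_F^2\\&\le2\langle K,NN^\top-I\rangle+9\|\xi\|^2.\end{aligned}$$
The matrix $K$ is linear in $\xi$, so $\|\mathbb EK\|_F\le\|\mathbb E\xi\|$ by (3). Since $\|NN^\top-I\|_F\le\frac12$, taking expectations proves the claim. $\square$

## D Supplement to Section 5

The construction adapts the randomly rotated chain of Carmon et al. (2020), with a matrix in place of each scalar link. The conditioning argument is of the kind used for matrix–vector lower bounds by Simchowitz et al. (2018). Below, $C$ denotes absolute constants.

*Proof of Theorem 5.1.*

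**Step 1: a chain of matrices.** Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Let $d=m-r$. Let $A=[A_1\cdots A_J]$ have $d\times r$ blocks with independent $\mathcal N(0,1/d)$ entries, where $J$ is chosen in Step 2. For $W\in\mathbb R^{d\times r}$, define

$$Y_j=\operatorname{sym}(A_j^\top W),\qquad s_j=\tfrac1r\operatorname{Tr}\tanh Y_j,\qquad s_0=1,$$

$$F(W)=\tfrac18\|W\|_F^2-r\sum_{j=1}^J\Psi(s_{j-1})(1+s_j).$$

Then $F(0)\le0$ and $F(W)\ge\frac18\|W\|_F^2-2rJ$. With the convention $s_{J+1}=-1$,

$$\nabla F=\tfrac14W-\sum_{j=1}^Jb_jA_j\operatorname{sech}^2Y_j,\qquad b_j=\Psi(s_{j-1})+\Psi'(s_j)(1+s_{j+1})\in[0,C].\tag{11}$$

Call $A$ *good* if $\|A^\top A-I\|_{\rm op}\le\eta$, where $\eta\in(0,1]$ is sufficiently small in terms of $J$. This event has probability tending to one as $d\to\infty$. For the rest of Steps 1 and 2, assume that $A$ is good.

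Along any line in $W$, we have $|\dot s_j|\le\|\dot Y_j\|_F/\sqrt r$. The divided-difference formula for matrix functions and $|\tanh''|\le1$ give $|\ddot s_j|\le\|\dot Y_j\|_F^2/r$. As a function of $(s_j)$, the sum in $F$ has bounded partial derivatives and a tridiagonal Hessian with bounded entries. Since $\sum_j\|\dot Y_j\|_F^2\le2\|\dot W\|_F^2$, it follows that

$$\|\nabla^2F\|_{\rm op}\le C,\qquad\|\nabla F-W/4\|_F\le C\sqrt{rJ}.\tag{12}$$

Suppose $s_J<\frac12$, and let $j$ be the first index with $s_j<\frac12$. Then $b_j\ge1$. Since $\tanh1>\frac34$, at least $r/7$ eigenvalues of $Y_j$ are at most $1$. For $y\le1$ we have $\operatorname{sech}^2y-y/4\ge\frac16$. Therefore

$$\|Y_j/4-b_j\operatorname{sech}^2Y_j\|_F\ge\sqrt r/16.$$

This matrix differs from $\operatorname{sym}(A_j^\top\nabla F)$ by at most $C\eta\sqrt{rJ}$ in Frobenius norm. For small $\eta$, we conclude that

$$s_J<\tfrac12\quad\Longrightarrow\quad\|\nabla F(W)\|_F\ge\sqrt r/20.\tag{13}$$

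**Step 2: transfer to the manifold.** Partition $\Pi=UU^\top$ into blocks of sizes $r$ and $d$. Put $\rho=\operatorname{Tr}\Pi_{22}=\operatorname{Tr}(I-\Pi_{11})$. Since $\Pi^2=\Pi$,

$$\|\Pi_{21}\|_F^2=\operatorname{Tr}(\Pi_{22}-\Pi_{22}^2).\tag{14}$$

For $\ell,\sigma>0$ with $\sigma^2rJ\le1$, define

$$f(X)=\ell\big[\sigma^2F(W)+\Psi(\rho)\big],\qquad W=\Pi_{21}/\sigma.$$

Extend $f$ near $M$ by letting $\Pi$ project onto the leading $r$ left singular vectors.

Along a unit-speed geodesic, $\Pi(t)=e^{t\Omega}\Pi e^{-t\Omega}$ with $\|\Omega\|_F^2\le2$. Thus $\|\dot\Pi\|_F\le3$ and $\|\ddot\Pi\|_*\le8$. We have

$$\ddot f/\ell=\nabla^2F[\dot\Pi_{21},\dot\Pi_{21}]+\langle\sigma\nabla F,\ddot\Pi_{21}\rangle+\Psi''(\rho)\dot\rho^2+\Psi'(\rho)\ddot\rho.$$

By (12), $\|\sigma\nabla F\|_{\rm op}\le C$. By (14), $\dot\rho=2\langle\Omega_{21},\Pi_{21}\rangle$ is bounded wherever $\Psi''(\rho)\ne0$. Hence $|\ddot f|\le C_1\ell$ for an absolute constant $C_1\ge1$. Choose

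$$\ell=\frac L{C_1},\qquad\sigma=\frac{80\epsilon}{\ell\sqrt r},\qquad J=\Big\lfloor\frac\Delta{200L\sigma^2r}\Big\rfloor.$$

For small $c$, we have $J\ge1$ and $J=\Theta(L\Delta/\epsilon^2)$. Also $2\sigma^2rJ\le\Delta/(100L)\le1/100$. Thus $f$ is geodesically $L$-smooth and $f(X_0)-f^*\le\Delta$.

Suppose $f(X)\le f(X_0)$. Then $\frac18\|\Pi_{21}\|_F^2+\Psi(\rho)\le1/100$, so $\rho<\frac12$. By (14), $\rho\le2\|\Pi_{21}\|_F^2<\frac14$. Consequently $\Pi_{11}\succeq\frac34I$, $\Pi_{22}\preceq\frac14I$, and $\Psi(\rho)$ vanishes near $X$.

Let $\Gamma=\nabla F(W)$ and $\Omega=\begin{bmatrix}0&-\Gamma^\top\\\Gamma&0\end{bmatrix}$. The curve $e^{t\Omega}U$ has speed at most $\|\Gamma\|_F$. Along it, at $t=0$,

$$\dot f=\ell\sigma\langle\Gamma,\Gamma\Pi_{11}-\Pi_{22}\Gamma\rangle\ge\tfrac12\ell\sigma\|\Gamma\|_F^2.$$

Together with (13), this gives

$$f(X)\le f(X_0)\text{ and }s_J<\tfrac12\quad\Longrightarrow\quad\|\nabla f(X)\|\ge2\epsilon.\tag{15}$$

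**Step 3: each link needs order $r$ queries.** At $X\in M$, the projector has derivative $2\operatorname{sym}((I-\Pi)\dot XVP^{-1}U^\top)$. The unsymmetrized Euclidean gradient is therefore

$$\ell(I-\Pi)\begin{bmatrix}0&\sigma\Gamma^\top\\\sigma\Gamma&2\Psi'(\rho)I\end{bmatrix}UP^{-1}V^\top.$$

So a query can be answered from $F(W)$, $\Gamma v$ and $\Gamma^\top y$, for vectors $v,y$ determined by the query. Symmetrization in the PSD case requires two such queries. It suffices to rule out $Q\le Jr/16$ queries of this form.

Fix the algorithm's random seed, let $A$ be unconditioned, and treat the output as query $Q+1$. We answer each query in two stages.

- *Left probes.* Reveal $A_j^\top W$ and $A_j^\top y$ for all $j$. This determines every $Y_j$ and $b_j$, as well as $F(W)$ and $\Gamma^\top y$.
- *Right probes.* For each $j$ with $b_j\ne0$, reveal $A_j(\operatorname{sech}^2Y_j)v$. By (11), this determines $\Gamma v$.

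Orthonormalize the left probe vectors in order, obtaining at most $(Q+1)(r+1)$ vectors $y_l$. When $y_l$ is probed, let $R_{j,l}$ project onto the orthogonal complement in $\mathbb R^r$ of the earlier right probe vectors of $A_j$.

Conditionally on adaptively chosen linear measurements of an isotropic Gaussian, its component orthogonal to those measurements remains centered Gaussian with the same variance. The functionals giving $R_{j,l}A_j^\top y_l$ are orthogonal to all earlier measurements. Hence

$$\zeta:=\sum_{j,l}\|R_{j,l}A_j^\top y_l\|^2\quad\text{satisfies}\quad\mathbb E\zeta\le J(Q+1)(r+1)r/d.$$

For sufficiently large $d$, uniformly over algorithms, with probability at least $\frac34$ the matrix $A$ is good and $\sqrt\zeta\le\sigma/8$. Work on this event.

Consider a query before which $A_j$ has received $q$ right probes, and let $R$ project onto their orthogonal complement. The projectors $R_{j,l}$ decrease with time, the columns of $W$ lie in the span of the $y_l$ probed so far, and $\|W\|_{\rm op}\le1/\sigma$. Therefore $\|RA_j^\top W\|_F\le\sqrt\zeta/\sigma\le\frac18$. Thus $Y_j$ is within $\frac18$, in operator norm, of a symmetric matrix of rank at most $2q$. Weyl's inequality gives

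$$s_j\le2q/r+\tfrac18.\tag{16}$$

Let $i_0=1$. For $j\ge1$, let $i_j$ be the first query at which $s_{j'}>\frac14$ for some $j'\ge j$. By (11), no block $A_{j'}$ with $j'\ge j$ receives a right probe before query $i_{j-1}$. Each query gives each block at most one right probe, so (16) implies $i_j-i_{j-1}>r/16$ whenever $i_j$ exists.

If $i_J$ existed, we would have $i_J>1+Jr/16\ge Q+1$, which is impossible. Hence $s_J\le\frac14$ at the output, and the algorithm fails by (15). Averaging over the seed gives a fixed good $A$ on which it fails with probability at least $\frac34$. $\square$

## E Supplement to Section 6

*Proof of Proposition 6.1.* The Hessian form is $2\|H\|_F^2+(\operatorname{Tr}H)^2\le3\|H\|_*^2$, and $G=2E+(\operatorname{Tr}E)I$. On the initial sublevel set, $\|G\|_{\rm op}\le\sqrt{6f}\le1$ and $\frac12I\preceq P\preceq\frac32I$. This verifies the stated values of $\beta$, $\gamma$ and $B$.

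Let $\Pi^\perp=I-UU^\top$. Since $X_*$ is a projector and $\Pi^\perp X=0$, we have $\|\Pi^\perp E\Pi^\perp\|_*=\|\Pi^\perp E\|_F^2\le f$. Therefore

$$2f=\langle G,E\rangle\le\|G-\Pi^\perp G\Pi^\perp\|_F\|E\|_F+f\le\sqrt{2f}\,\|GU\|_F+f.$$

Thus $\|GU\|_F^2\ge f/2$, and (3) gives $\|\nabla f\|^2\ge\|GUP\|_F^2\ge f/8$. Substituting this into (9) proves the claim with $c_1=1/(6912c_0)$. $\square$
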